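# The Exact Exponential Trade-off Between Construction and Search for Metric Nearest Neighbors on Uniform Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many metric evaluations a nearest neighbor search requires when the answer must be correct in every metric space and the number of evaluations used in construction is limited. Cost is measured on $n$ uniform points and a uniform query in an $m$-dimensional hypercube, where $m\to\infty$, $n\ge m^{3m}$ and $\log n=e^{o(m)}$.

For the Euclidean metric and near-linear construction, the optimal search cost is $(1.8392\ldots+o(1))^m$ with high probability. The base is the tribonacci constant. More generally, if construction may use $n\sigma^me^{o(m)}$ evaluations, where $1\le\sigma<\sqrt2$, then the optimal base $K\in(\sqrt2,\,1.8392\ldots]$ is given by
$$\sigma=K\,\frac{K^2+1-2\sqrt{K^2-1}}{K^2-1}.$$

If coordinates are supplied as untrusted hints, the upper bound extends to every $\ell_p$ metric, and to uniform data in the ball of any norm, while the Euclidean lower bound still holds. Vantage point trees with subexponential depth and bucket size need $(2-o(1))^m$ expected evaluations in the Euclidean case, however their vantage points are chosen from the database.

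**Keywords** — Metric Space, Nearest Neighbor, Vantage Point Tree, Lower Bound, Trade-off, Rearrangement Inequality.

## 1 Introduction.

The vp-tree of Yianilos [1], found independently by Uhlmann [2], is designed around two requirements. It learns about the data only by evaluating the metric, and it is built with $O(n\log n)$ evaluations. The hypercube experiments of [1] show a search cost that grows slowly with the database size $n$ but steeply with the dimension $m$. Better data structures and construction techniques are proposed there as future work.

We determine how far any method can reduce the growth with dimension, given that it relies only on the metric axioms and has near-linear construction cost. On large uniform Euclidean databases the least possible search cost is $(\theta+o(1))^m$, where $\theta=1.8392\ldots$ is the real root of $\theta^3=\theta^2+\theta+1$.

An informal calculation explains the constant. Take the nearest neighbor distance as the unit, so that a ball of radius $K$ holds about $K^m$ elements. Suppose an element $x$ at distance $K$ from the query stores its distance $t$ to a vantage point. The angle at $x$ is almost always nearly a right angle, so the vantage point excludes $x$ when $\sqrt{K^2+t^2}\ge 1+t$. This permits $t=(K^2-1)/2$. With about one vantage point per ball of radius $t$, there are $((1+t)/t)^m$ of them to evaluate. Setting this equal to $K^m$ gives $K=\theta$.

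A lower bound must allow for much more. The stored pairs may be chosen with full knowledge of the database, and inferences may run along paths of stored distances. We show that neither freedom lowers the base. We also find the optimal base $K_\sigma$ when construction is allowed $\sigma^m$ evaluations per element, for every $1\le\sigma<\sqrt2$ (Table 1).

| Construction base $\sigma$ | 1 | 1.026 | 1.089 | 1.217 | $\to\sqrt2$ |
|---|---|---|---|---|---|
| Search base $K_\sigma$ | 1.839 | 1.7 | 1.6 | 1.5 | $\to\sqrt2$ |

Table 1: Points on the Euclidean trade-off curve

Theorem 1 is the lower bound. Theorem 2 shows that all three tree forms of [1] have base at least $2$ in expectation, provided their depth and bucket size are subexponential. Theorem 3 gives a structure attaining $K_\sigma$. Given coordinates as hints, it does so in every norm, so that no norm has a larger optimal base than the Euclidean one. All three theorems concern the uniform settings of Definition 1, and they count metric evaluations only.

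There is a long history of spending evaluations in construction to save them in search. Vidal's AESA [3] stores every pairwise distance, and LAESA [4] stores distances to a fixed set of pivots. Faragó, Linder and Lugosi [5] prove, under conditions on the space, that the expected number of evaluations can stay bounded as $n$ grows. Clarkson [6] and Karger and Ruhl [7] give guarantees in terms of intrinsic dimension. None of these works identifies an optimal dependence on dimension.

The closest general lower bound is that of Krauthgamer and Lee [8]. They show that black-box search, even with a small approximation error allowed, requires $2^{\Omega(\dim)}$ evaluations for worst-case queries, where $\dim$ is the doubling dimension. Arya, Mount, Vigneron and Xia [9] give trade-offs for approximate search in doubling spaces, up to factors of $2^{O(\dim)}$. Our subject is the constant that such notation hides. To our knowledge it has not previously been determined under any construction budget in our range.

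Pestov [10] and Volnyansky and Pestov [11] prove average-case lower bounds for metric trees and pivot tables when $n$ is subexponential in the dimension. Bazzani and Dasgupta [12] treat kd-trees. Sharp exponents are known for hashing-based approximate search [13], and are studied for graph-based search on the sphere in [14]. In these last two problems the answer has to be found with good probability, but need not be proved correct.

Several of our tools are borrowed. Inference from a partial table of distances goes back to Shasha and Wang [15]. Lemma 1 is a partial-table form of the adversary argument that Hetland [16] gives for the full table. Storing nearest members of nested samples is familiar from [6, 17], unequal list lengths for data and query from [13], and the treatment of distant pairs from [18]. Szarek and Voiculescu [19] used rearrangement to compare restricted sums of sets with sums of Euclidean balls, and Lemma 6 follows their idea.

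Section 2 presents the model and the lower bounds. Section 3 presents the matching data structure.

## 2 Theoretical Framework and Lower Bounds.

**2.1 Notation.** A *metric method* is given labels for a database $S$ of $n$ elements, and may evaluate the metric $d$ on pairs of labels. Its *construction* phase knows nothing about the query. Its *search* phase receives a further label $q$ and must return an element of $S$ nearest to it. The cost of each phase is its number of evaluations.

Either phase may use random choices, unlimited computation, and *hints*, such as purported coordinates of the points. The answer must be correct for every metric on $S\cup\{q\}$, whatever the hints and random choices may be. Cost is measured on the following inputs, with truthful hints.

**Definition 1** *A uniform setting specifies, for each $m$, a norm on $\mathbb R^m$, a convex body $\Omega$, and an integer $n\ge m^{3m}$ with $\log n=e^{o(m)}$. Volume is normalized so that the unit ball $B$ of the norm has volume $1$. With $\rho=\mathrm{vol}(\Omega)^{1/m}$, we require that $\Omega$ have diameter at most $6\rho$ and contain a ball of radius $\rho/m$. The $n$ elements and the query are drawn independently and uniformly from $\Omega$.*

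The ball of any norm qualifies. So does the hypercube under any $\ell_p$ metric, since $[-1/m,1/m]^m\subseteq B_p\subseteq m^{1-1/p}B_1$ and $B_1$ has Lebesgue measure $2^m/m!\le(2e/m)^m$.

Shrinking $\Omega$ by the factor $1-Cm/\rho$ toward the center of its inscribed ball leaves only points at distance at least $C$ from the boundary. Hence
$$\Pr[\,q\text{ is within }C\text{ of }\partial\Omega\,]\le Cm^2/\rho. \tag{2.1}$$

Limits are taken as $m\to\infty$. We write $F\lesssim G$ for $F\le e^{o(m)}G$, where the factor may depend on the setting and on fixed constants, but not on the random points. Put $L=\lceil(\log n)^2\rceil$, so that $L\lesssim1$. We use the Chernoff bound in the following form: a binomial variable is at least $k$ with probability at most $2^{-k}$, if $k$ is at least six times its mean.

The ball of radius $h$ about $o$ is $B(o,h)$. In Euclidean space, $xy$ denotes the line through $x$ and $y$, and $xyz$ the affine hull of three points.

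**2.2 The Trade-off Curve.** For $K>\sqrt2$ define
$$y=\sqrt{K^2-1},\quad \eta=y-1,\quad \nu=1+\eta^2,\quad \kappa=\frac{y^2}{\nu},\quad \beta=1-\kappa\eta,\quad T=\frac{\nu}{2\eta}.$$
Since $y^2=\nu+2\eta$, direct calculation gives
$$\kappa=1+\frac1T,\qquad y^2=2T(1-\beta),\qquad y+\beta=\frac2\nu,\qquad y-\beta=(\kappa+1)\eta. \tag{2.2}$$
The product of the last two identities is $y^2-\beta^2=\kappa^2-1$, that is,
$$\kappa^2+\beta^2=K^2. \tag{2.3}$$

As $K$ increases from $\sqrt2$, the quantity $\beta=2/\nu-y$ decreases strictly from $1$. When it reaches $0$ we have $\kappa=K$ and $\eta=1/K$. Then $K^2=1+(1+1/K)^2$, which is equivalent to $(K+1)(K^3-K^2-K-1)=0$, so $K=\theta$.

From now on $K\in(\sqrt2,\theta]$. In this range $0\le\beta<1$, $0<\eta<0.55$ and $T\ge1$. The function
$$\phi(K)=\frac K\kappa=\Big(1-\frac{\beta^2}{K^2}\Big)^{-1/2}=K\,\frac{K^2+1-2\sqrt{K^2-1}}{K^2-1}$$
decreases strictly from $\sqrt2$ to $1$.

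**Definition 2** *For $1\le\sigma<\sqrt2$, let $K_\sigma$ be the solution of $\phi(K)=\sigma$ in $(\sqrt2,\theta]$. In particular $K_1=\theta$.*

**2.3 What a Search Must Prove.** Consider one run of a metric method. Call a pair of elements *stored* if construction evaluated it. Let $P$ consist of the returned element and all elements involved in an evaluation during search. The search cost is at least $(|P|-1)/2$. Let $r$ be the distance from $q$ to its nearest neighbor.

**Lemma 1** *For every $x\in S\setminus P$ there is a stored pair $(x,c)$ such that either*
$$d(x,c)-d(q,c)\ge r,\qquad\text{or}\qquad |d(q,p)-d(p,c)|-d(c,x)\ge r\ \text{ for some }p\in P.$$

Proof: Suppose not, and choose $r'\in(0,r)$ larger than all the left-hand sides. Form a graph on $S\cup\{q\}$ whose edges are all pairs in $S\setminus\{x\}$, the stored pairs at $x$, and the pairs $(q,p)$ with $p\in P$. Give each its true length. Add a new edge $(q,x)$ of length $r'$, and let $d'$ be the shortest path metric.

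We check that no old edge is shortened by a simple path through the new edge.

- Such a path from $q$ to $p\in P$ has length at least $r'+d(x,c)+d(c,p)\ge d(q,p)$, for some stored pair $(x,c)$.
- Such a path from $x$ to a stored neighbor $c$ has length at least $r'+d(q,c)\ge d(x,c)$.
- Such a path between two members of $S\setminus\{x\}$ contains a section $p,q,x,c$. This section has length $d(p,q)+r'+d(x,c)\ge d(p,c)$, so it is no shortcut.

Thus $d'$ agrees with every evaluation made. With the same hints and random choices, the method returns the same element under $d'$. That element is at distance $r$ from $q$, while $d'(q,x)<r$. This contradicts correctness. □

**2.4 Four Points.** Lemma 1 reduces paths of any length to configurations of four points $q,x,c,p$. We now study these in Euclidean space. The main step is the following inequality.

**Lemma 2** *Let $a,b$ be unit vectors, and let $|z|\le K$, $z\cdot a\le y$ and $z\cdot b\le\beta$. Suppose the parallelepiped spanned by $z,a,b$ has three-dimensional volume $D>0$. If $t\ge1/D$ and $u\ge\kappa/D$, then*
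$$|z+tb+ua|<1+t+u.$$

Proof: The quantity $|z+tb+ua|-t-u$ is nonincreasing in $t$ and in $u$, so we may take $t=1/D$ and $u=\kappa/D$. Put
$$w=1-a\cdot b>0,\qquad \delta=y-z\cdot a\ge0,\qquad \gamma=2\delta/\nu=\delta(y+\beta),\qquad \Delta=z\cdot a-z\cdot b.$$
Suppose the conclusion fails. Squaring gives
$$\kappa\nu=y^2\ \ge\ 2t(1-z\cdot b)+2u(1-z\cdot a)+2tuw\ \ge\ \frac{2\kappa\eta}D+\frac{2\kappa(\delta-\eta)}D+\frac{2\kappa w}{D^2}.$$
Hence $D(D-\gamma)\ge2w/\nu$. Multiplying by $1+\gamma/D$ and using $D\le K$, we obtain
$$D^2-\gamma^2\ge\frac{2w}\nu\Big(1+\frac\gamma K\Big).$$

On the other hand, $D^2$ is the Gram determinant of $z,a,b$. Since $|z|^2\le1+y^2$,
$$\begin{aligned}D^2&=|z|^2(2w-w^2)-\Delta^2-2w(z\cdot a)(z\cdot b)\\&\le2w-w^2-(yw-\Delta)^2+2w\delta(y+z\cdot b)\\&\le2w+\gamma^2-(w-\gamma)^2-(yw-\Delta)^2.\end{aligned}$$
Together these bounds give
$$(w-\gamma)^2+(yw-\Delta)^2\le\frac{2w}\nu\Big(\eta^2-\frac\gamma K\Big). \tag{2.4}$$
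In particular $0\le\gamma\le K\eta^2$.

The left side of (2.4) is identically equal to
$$\frac w3(\Delta-2\gamma)+\Big(\frac{2w}3-\gamma\Big)^2+\Big(\big(y+\tfrac16\big)w-\Delta\Big)^2+\Big(\frac{19}{36}-\frac y3\Big)w^2.$$
The last three terms are nonnegative because $y<1.55$. Also $\Delta\ge y-\delta-\beta=(\kappa+1)\eta-\nu\gamma/2$, and $\kappa+1=2+2\eta/\nu$. So (2.4) implies
$$\Big(2+\frac{2\eta}\nu\Big)\eta\ \le\ \Big(2+\frac\nu2\Big)\gamma+\frac6\nu\Big(\eta^2-\frac\gamma K\Big).$$
The right side is affine in $\gamma$, so this must hold at $\gamma=0$ or at $\gamma=K\eta^2$. At $\gamma=0$ it says $\nu\le2\eta$, which is false. At $\gamma=K\eta^2$, using $\nu<1.31$ and $K<1.84$, it gives $2+1.5\eta\le4.9\eta$. This is false for $\eta<0.55$. □

We use the inequality to show that an element near the query can be excluded in only two ways. Either the query is in a special position relative to a stored pair, or the element is in a special position relative to a member of $P$.

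**Definition 3** *Let $q\notin S$, and let $x\in S$ satisfy $|x-q|\le K$.*

1. *For $c\in S\setminus\{x\}$, the query $q$ is **aligned** with $(x,c)$ if some $p\in S$, possibly $x$ itself, satisfies $|p-x|\le K+\kappa T$ and*
$$\max\{1,\mathrm{dist}(p,xc)\}\cdot\mathrm{dist}(q,xcp)\le\kappa.$$
2. *An element $p$ **reaches** $x$ if $\mathrm{dist}(x,qp)\le1$, or if some $c\in S\setminus\{x,p\}$ satisfies*
$$|c-x|\le T,\qquad \mathrm{dist}(x,qc)\le1,\qquad \mathrm{dist}(c,qp)\cdot\mathrm{dist}(x,qpc)\le1.$$

**Lemma 3** *Suppose $|x-q|\le K$ and $q$ is not aligned with $(x,c)$. Then $|x-c|-|q-c|<1$. Moreover, every $p\in S$ with*
$$\big|\,|q-p|-|p-c|\,\big|\ge1+|c-x| \tag{2.5}$$
*reaches $x$.*

Proof: Write $z=x-q$ and $c=x+tb$, with $t>0$ and $|b|=1$. Put $\zeta=z\cdot b$. Taking $p=x$ in the definition of alignment gives $\mathrm{dist}(q,xc)>\kappa$. By (2.3), $|\zeta|<\beta<1$. The first claim follows from $|q-c|\ge b\cdot(z+tb)=\zeta+t$.

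Now assume (2.5). It implies $|q-c|\ge1+t$, and squaring gives
$$t\le\frac{y^2}{2(1-\zeta)}\le T.$$
Computing the area of the triangle $q,x,c$ in two ways,
$$\mathrm{dist}(x,qc)=\frac{t\sqrt{|z|^2-\zeta^2}}{|q-c|}\le\frac{t}{1+t}\sqrt{K^2-\zeta^2}\le\frac{y^2\sqrt{K^2-\zeta^2}}{y^2+2-2\zeta}.$$
The derivative of the last expression in $\zeta$ has the sign of $2K^2-\zeta(K^2+1)$, which is positive. At $\zeta=\beta$ the expression equals $\kappa/(1+1/T)=1$. So $\mathrm{dist}(x,qc)\le1$.

Suppose $p$ does not reach $x$. Then $\mathrm{dist}(x,qp)>1$, and in particular $p\ne x,c$. Let $u=|p-q|$, and let $a$ be either unit vector along $qp$. We have $|z\cdot a|<y$.

Let $D$ be as in Lemma 2. The parallelepiped spanned by $p-q$, $x-q$ and $c-q$ has volume $utD$. Computing this volume from two different faces gives
$$tD=\mathrm{dist}(c,qp)\,\mathrm{dist}(x,qpc),\qquad uD=\mathrm{dist}(p,xc)\,\mathrm{dist}(q,xcp). \tag{2.6}$$
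Since $p$ does not reach $x$, we have $tD>1$. There are two cases in (2.5).

*Case 1: $|q-p|-|p-c|\ge1+t$.* Take $a=(p-q)/u$. From $|p-c|\ge u-a\cdot(z+tb)$ we get $a\cdot(z+tb)\ge1+t$. Therefore $|z+tb+u'a|\ge1+t+u'$ for every $u'\ge0$. For $u'=\kappa/D$ this contradicts Lemma 2.

*Case 2: $|p-c|-|q-p|\ge1+t$.* Take $a=(q-p)/u$, so that $|z+tb+ua|\ge1+t+u$. Lemma 2 forces $uD<\kappa$. Hence $u<\kappa t$ and $|p-x|\le K+\kappa T$.

Also $|p-x|\ge|p-c|-t\ge u+1$, so the component of $z$ in the direction of $x-p$ is at least $1$. Therefore
$$\mathrm{dist}(q,xcp)\le\mathrm{dist}(q,xp)\le\sqrt{K^2-1}\le\kappa.$$
With $uD<\kappa$ and (2.6), this says that $q$ is aligned with $(x,c)$, a contradiction. □

**2.5 A Probabilistic Count.** For the rest of §2 the setting is Euclidean and is scaled so that $\mathrm{vol}(\Omega)=mn$. A subset of $\Omega$ of volume $V$ then contains $V/m$ elements on average, and $\rho\ge m^3$.

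We need one volume estimate. Fix $C$, and let $j\in\{1,2\}$. The points within $C$ of a given point and within $h$ of a given $j$-dimensional affine subspace form a set of volume
$$\lesssim h^{m-j}. \tag{2.7}$$
Indeed, the set lies in a product of two balls, and the Lebesgue measures of the unit balls in dimensions $m$ and $m-j$ differ by a factor polynomial in $m$.

**Lemma 4** *With probability $1-o(1)$, every ball of radius $h\ge1$ contains at most $Lh^m$ elements. We then call $S$ **regular**.*

Proof: By convexity it suffices to consider centers in $\Omega$, and radii above $6\rho$ are trivial. Choose a $(1/m)$-net of $\Omega$ with at most $(13m\rho)^m\le n^2$ points. Each ball in question lies in a ball centered on the net whose radius $h'\le h+2/m$ is a multiple of $1/m$. At most $n^3$ such balls are needed.

One of them contains more than $Lh'^m/e^2$ elements with probability at most $2^{-L/e^2}$. Since $h'^m\le e^2h^m$, a union bound completes the proof. □

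Suppose $S$ is regular, $C$ is fixed, and $h\ge1$. The number of elements within $C$ of a given point and within $h$ of a given line is then
$$\lesssim h^m, \tag{2.8}$$
because that region is covered by $O(m)$ balls of radius $h+1/m$.

**Lemma 5** *Fix $K\in(\sqrt2,\theta]$.*

1. *If $S$ is regular, then for each pair $(x,c)$ the queries aligned with it form a set of volume $\lesssim\kappa^m$.*
2. *With probability $1-o(1)$, every $p\in S$ reaches $\lesssim1$ elements.*

Proof: For the first part, consider an element $p$ within $K+\kappa T$ of $x$, and put $h=\max\{1,\mathrm{dist}(p,xc)\}$. Since $h$ is bounded, (2.7) shows that $p$ accounts for aligned queries of volume $\lesssim(\kappa/h)^m$. Group these elements into $O(m)$ classes, within each of which $h$ varies by a factor of at most $1+1/m$. By (2.8), each class contributes $\lesssim h^m(\kappa/h)^m=\kappa^m$.

For the second part, condition on $q$ and on one element $p$. Call an ordered pair $(x,c)$ of other elements *flat* if
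$$|x-q|\le K,\qquad |c-q|\le K+T,\qquad \mathrm{dist}(c,qp)\,\mathrm{dist}(x,qpc)\le1.$$
When $c$ is at distance $h$ from $qp$, the admissible positions of $x$ have volume $\lesssim h^{-(m-2)}$ by (2.7). Integrating over $c$ in cylindrical coordinates about $qp$, the expected number of flat pairs is at most some
$$\Lambda\lesssim\int_0^{K+T}h^{-(m-2)}\,h^{m-2}\,dh\lesssim1.$$

Disjoint pairs are independent. So the probability that there are $k$ pairwise disjoint flat pairs is at most $\Lambda^k/k!$. For $k=\lceil6\Lambda\rceil+L$ this is at most $2^{-L}$. By a union bound we may assume that no $p$ has $k$ disjoint flat pairs, and that $S$ is regular.

For each $p$, a maximal disjoint family of flat pairs now covers a set $F$ of fewer than $2k$ elements, and every flat pair meets $F$. If $p$ reaches $x$, then $x\in F$, or $x$ is within $1$ of $qp$, or $x$ is within $1$ of $qc$ for some $c\in F$. By (2.8) there are $\lesssim1$ such elements $x$. □

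**2.6 The General Lower Bound.**

**Theorem 1** *Fix $1\le\sigma<\sqrt2$. In a Euclidean uniform setting, let a metric method have expected construction cost $\lesssim n\sigma^m$. Then, with or without hints, its search cost is at least $(K_\sigma-o(1))^m$ with probability $1-o(1)$, and hence also in expectation.*

Proof: Fix $K\in(\sqrt2,K_\sigma)$. Then $\phi(K)>\sigma$, which means $\sigma\kappa<K$. We have $r\ge1$ with probability at least $1-1/m$. By (2.1) and binomial concentration, $B(q,K)$ contains at least $K^m/(2m)$ elements with probability $1-o(1)$.

Call $x$ *exceptional* if $q$ is aligned with some stored pair $(x,c)$. The query is independent of the database and of the stored pairs. By Lemma 5(1), the expected number of exceptional elements, counted on the event that $S$ is regular, is
$$\lesssim n\sigma^m\cdot\frac{\kappa^m}{mn}\le(\sigma\kappa)^m.$$
This is exponentially smaller than $K^m$. By Markov's inequality, with probability $1-o(1)$ at least $K^m/(4m)$ elements of $B(q,K)$ are not exceptional.

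By Lemmas 1 and 3, each of these elements belongs to $P$ or is reached by a member of $P$. Lemma 5(2) then gives $|P|\gtrsim K^m$ with probability $1-o(1)$. As $K$ may be taken arbitrarily close to $K_\sigma$, the theorem follows. □

The case $\sigma=1$ covers every method built with $O(n\log n)$ evaluations.

**2.7 The vp-tree.** A stronger bound holds for the trees of [1]. The following definition captures what we use about them.

**Definition 4** *A **range-pruned tree** is a binary tree, built without knowledge of the query, that holds each element once: either as the vantage point of an internal node or in a leaf bucket. Let $S_v$ be the set of elements in the subtree at $v$. Search evaluates the distance from $q$ to the vantage point of every internal node $v$, except possibly when the vantage point $a$ of some proper ancestor satisfies*
$$\mathrm{dist}\Big(d(q,a),\ \big[\min_{x\in S_v}d(a,x),\ \max_{x\in S_v}d(a,x)\big]\Big)\ge r.$$

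Exact, unrestricted search in a vp-tree, a vp$^s$-tree or a vp$^{sb}$-tree is of this kind. Its running radius is never below $r$, and any range it uses to prune a subtree containing $v$ includes the interval displayed. No restriction is placed on the choice of vantage points within the database, or on the cut radii.

**Theorem 2** *In a Euclidean uniform setting, a range-pruned tree with depth and bucket size $e^{o(m)}$ has expected search cost at least $(2-o(1))^m$.*

Proof: Call a point of $\Omega$ *inner* if it is at distance at least $2$ from the boundary. The inner points form a convex set. With probability $1-o(1)$ the database is regular and has at least $n/2$ inner elements. Fix such a database and its tree.

Choose $k\lesssim1$ larger than both $mL$ and the bucket size. Call $v$ *heavy* if $S_v$ has at least $k$ inner elements. Heavy nodes are internal. Every inner element is the vantage point of a heavy node, or lies in the subtree of a non-heavy child of a heavy node. So there are at least $n/(4k)$ heavy nodes.

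Let $v$ be heavy. At most $L$ elements lie within $1$ of any point, so the uniform distribution on the inner elements of $S_v$ has mean squared distance at least $1-1/m$ from its centroid. Mixing it with a point mass gives a distribution on these elements whose mean squared distance from its centroid $o$ is exactly $t^2=1-1/m$. The point $o$ is inner. For any $a$, the mean squared distance from $a$ is $|a-o|^2+t^2$. Hence $\sqrt{|a-o|^2+t^2}$ lies in the interval of Definition 4.

Fix $\epsilon\in(0,1/10)$ and put $R=2-4\epsilon$. Consider a query $q\in B(o,R)$ such that:

1. $|q-o|\ge1$;
2. $|(q-o)\cdot(a-o)|\le\epsilon|a-o|$ for every ancestral vantage point $a$;
3. $r\ge1-\epsilon$.

By the second condition, $|q-a|$ is within $2\epsilon$ of $\sqrt{|a-o|^2+|q-o|^2}$. This in turn is within $R-t\le1-4\epsilon+1/m$ of $\sqrt{|a-o|^2+t^2}$. For large $m$ the sum of the two errors is less than $r$. So the vantage point of $v$ is evaluated.

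It remains to show that most of $B(o,R)$ satisfies the three conditions. The first removes volume $1$. The second removes at most $2(R^2-\epsilon^2)^{m/2}$ per ancestor. The third removes at most $\sum_{x\in S}f(x)$, where
$$f(x)=\mathrm{vol}\big(B(o,R)\cap B(x,1-\epsilon)\big).$$
The superlevel sets of $f$ are balls about $o$, and a ball of volume $V$ holds at most $L(1+V)$ elements. Integrating over the levels,
$$\sum_{x\in S}f(x)\le L\Big(\max f+\int f\Big)=L(1-\epsilon)^m(1+R^m).$$

All three losses are $o(R^m)$. So each heavy node costs an evaluation with probability at least $R^m/(2mn)$, and the expected cost is at least $R^m/(8mk)$. Finally let $\epsilon\to0$. □

## 3 Algorithms and Data Structures.

We now match Theorem 1. Throughout this section the norm is arbitrary, $1\le\sigma<\sqrt2$, and $K=K_\sigma$, so that $K=\sigma\kappa$.

**3.1 Vantage Points Behind an Element.** Let $z=x-q$. A vantage point at $x+w$ proves that $d(q,x)\ge1$ if $\|z+w\|\ge1+\|w\|$. We show that many $w$ do so, for all $z$ outside a set of volume at most $K^m$.

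Let $\pi_m$ be the probability that $|z+w|>1+T$ when $z$ and $w$ are independent and uniform in the *Euclidean* balls of radii $K$ and $T$ about the origin. Their lengths tend in probability to $K$ and $T$, and are independent of the angle between them. By (2.2),
$$K^2+T^2+2T\beta=(1+T)^2.$$
For fixed $\gamma\in(\beta/K,1)$, the cosine of the angle exceeds $\gamma$ with probability $(1-\gamma^2)^{m/2}e^{-o(m)}$. Letting $\gamma$ decrease to $\beta/K$ gives
$$\pi_m\gtrsim\sigma^{-m}. \tag{3.1}$$

To pass to other norms we use Riesz's rearrangement inequality [20, Theorem 3.7], in the following form. *For measurable sets $A,W,C\subset\mathbb R^m$ of finite measure, the measure of $\{(z,w)\in A\times W: z+w\in C\}$ does not decrease when each set is replaced by the Euclidean ball of equal measure about the origin.*

**Lemma 6** *For every norm on $\mathbb R^m$ there is a set $Z$ of volume at most $K^m$ with the following property. If $z\notin Z$ and $\|z\|\le1920$, then there are $\lambda\in[1,1920]$ and a set $W\subseteq\lambda TB$ of volume at least $\frac{\pi_m}{11m}(\lambda T)^m$ such that*
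$$1+\|w\|\le\|z+w\|\le4^{1/m}\kappa\lambda T\qquad\text{for all }w\in W.$$

Proof: Let $Z$ be the set of $z$ for which the fraction of $w\in TB$ with $\|z+w\|>1+T$ is less than $\pi_m$. Suppose $Z$ had a subset $A$ of volume $K^m$. For $(z,w)$ uniform in $A\times TB$, the event $z+w\notin(1+T)B$ would have probability less than $\pi_m$. By Riesz's inequality its probability is at least $\pi_m$. So $\mathrm{vol}(Z)\le K^m$.

Now take $z\notin Z$ with $\|z\|\le1920$. Put $\lambda_i=2^{i/m}$, and recall that $\kappa T=1+T$. For each $w\in TB$ with $\|z+w\|>\kappa T$, let $i\ge0$ be the largest index such that
$$\|z+\lambda_iw\|>\kappa\lambda_iT=\lambda_i+\lambda_iT.$$
This inequality forces $\lambda_i<\|z\|<2^{11}$, so $i<11m$. It also gives $\|z+\lambda_iw\|\ge1+\|\lambda_iw\|$. By the maximality of $i$,
$$\|z+\lambda_iw\|\le\kappa\lambda_{i+1}T+(\lambda_{i+1}-\lambda_i)T\le4^{1/m}\kappa\lambda_iT.$$
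Some index $i$ is shared by a fraction at least $\pi_m/(11m)$ of $TB$. Let $W$ be that part of $TB$ scaled by $\lambda=\lambda_i$. □

**3.2 Building the Index.** Let $J=\lceil\log_2n\rceil$. For $0\le j\le J$, let $H_j$ consist of the first $\lceil n2^{-j}\rceil$ elements of $S$. Put
$$k=\lceil300\,mL/\pi_m\rceil\lesssim\sigma^m,\qquad M=\lceil4\kappa^mk\rceil\lesssim K^m.$$

In the algorithms, "nearest" is decided from hinted coordinates, at no cost in evaluations. A request for more members than a set has returns the whole set. Every stored distance is obtained by a true evaluation, and $d(c,c)=0$ counts as stored.

**Algorithm 1** *Takes the database and produces a table of stored distances.*

```
procedure Make_index(S)
    for j := 0 to J
        for x ∈ S
            for c among the k members of H_j nearest to x
                store d(x,c);
        if j ≥ 6m then
            for p ∈ H_j
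                for c among the 64^m members of H_j nearest to p
                    store d(p,c);
```

Since $|H_j|\le2n2^{-j}$, the construction cost is at most $nk(J+1)+4n\lesssim n\sigma^m$.

**3.3 Searching the Index.**

**Algorithm 2** *Takes a query and returns a nearest element.*

```
function Search(q)
    P := union over j of the M members of H_j nearest to q;
    evaluate d(q,p) for each p ∈ P;
    tau := the least of these values;
    for x ∈ S − P
        if there are no p ∈ P and c ∈ S, with d(p,c) and d(c,x) stored,
           such that |d(q,p) − d(p,c)| − d(c,x) ≥ tau
        then evaluate d(q,x);
    return an evaluated element of least distance;
```

An element is skipped only when the triangle inequality proves that its distance is at least *tau*. So the answer is correct for every metric and every hint.

**Theorem 3** *Fix $1\le\sigma<\sqrt2$. In any uniform setting, with coordinates as hints, Algorithms 1 and 2 form a metric method with construction cost $\lesssim n\sigma^m$. Its search cost is at most $(K_\sigma+o(1))^m$ with probability $1-o(1)$. If $n\ge m^{m^2}$, the same bound holds in expectation. In a Euclidean setting all these bounds can be achieved without hints.*

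Proof: Scale the setting so that $\mathrm{vol}(\Omega)=n/L$. The evaluations on $P$ number at most $M(J+1)\lesssim K^m$. We must count the *survivors*, meaning the elements evaluated afterward.

Condition on $q$ and on one element $x$, and put $z=x-q$. For a given set and level $j$, each of the following fails with probability $O(2^{-L})$.

- (a) A subset of $\Omega$ of volume at least $2^j$ meets $H_j$.
- (b) A set of volume at most $A2^j$, where $A\ge1$, holds at most $13LA$ members of $H_j$.

For (a), the set is missed with probability at most $e^{1-L}$. For (b), the members other than $x$ have mean count at most $2LA$, and the Chernoff bound applies. We use these statements a bounded number of times for each $x$. Their failures therefore contribute $O(n2^{-L})=o(1)$ expected survivors.

*Far elements.* Put $g_j=6\cdot2^{j/m}$. A ball of radius $g_j$ centered in $\Omega$ either contains $\Omega$, or meets it in a set containing a copy of $\Omega$ shrunk by the factor $g_j/(6\rho)$. That copy has volume $2^j$. By (a), such a ball meets $H_j$.

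Suppose $\|z\|\ge1920=5g_{6m}$. Choose $j$ with $6m\le j\le J$ and $5g_j\le\|z\|\le6g_j$. Let $p$ and $c$ be the members of $H_j$ nearest to $q$ and to $x$ respectively. Then $p\in P$, the distance $d(c,x)$ is stored, and
$$d(q,p)\le g_j,\qquad d(c,x)\le g_j,\qquad 3g_j\le d(p,c)\le8g_j.$$
Every point at least as close to $p$ as $c$ lies in $B(q,9g_j)$. By (b), this ball holds at most $13L\cdot54^m\le64^m$ members of $H_j$. So $d(p,c)$ is stored. Finally,
$$d(p,c)-d(q,p)-d(c,x)\ge g_j\ge\textit{tau},$$
and $x$ does not survive.

*Near elements.* Call $q$ *interior* if it is at distance at least $1920(1+T)$ from $\partial\Omega$. For such a query, (a) with $j=0$ gives $\textit{tau}\le1$.

Suppose $q$ is interior, $\|z\|\le1920$ and $z\notin Z$. Take $\lambda$ and $W$ from Lemma 6. Then $x+W\subseteq\Omega$. Choose $j$ with
$$2^j\le\frac{\pi_m}{11m}(\lambda T)^m<2^{j+1}.$$
We have $j\le J$ because $\mathrm{vol}(\Omega)\le n$. We have $j\ge0$ for large $m$ by (3.1), because $T/\sigma=(1+T)/K>1$.

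By (a), some $p\in H_j$ lies in $x+W$. This element lies in both $B(x,\lambda T)$ and $B(q,4^{1/m}\kappa\lambda T)$. These balls have volumes at most $(22m/\pi_m)2^j$ and $4\kappa^m(22m/\pi_m)2^j$. By (b), they hold at most $k$ and $M$ members of $H_j$ respectively. So $d(p,x)$ is stored and $p\in P$. Since $d(q,p)-d(p,x)\ge1\ge\textit{tau}$, the test in Algorithm 2 excludes $x$ with $c=p$.

*The total.* The expected number of elements with $x-q\in Z$ is at most $LK^m$. So interior queries contribute $\lesssim K^m$ to the expected cost. By (2.1), the query fails to be interior with probability $O(m^2/\rho)=o(1)$. Markov's inequality gives the bound in probability.

For a query that is not interior, the argument for far elements still applies. It leaves at most $L\cdot1920^m+o(1)$ expected survivors. If $n\ge m^{m^2}$, then $\rho\ge m^m/2$ for large $m$, and these survivors contribute $o(1)$ to the overall expectation.

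*Removing the hints.* In a Euclidean setting the first $m+1$ elements are almost surely affinely independent. Distances to them determine the coordinates of all points, up to a common isometry. These distances cost at most $(m+1)n$ further evaluations in construction and $m+1$ in search. We use the resulting coordinates as hints, substituting arbitrary ones if the distances are inconsistent with $\mathbb R^m$. □

For $\sigma=1$ the construction is near-linear in the usual sense. Here $\beta=0$. In the definition of $\pi_m$, the lengths fall short of $K$ and $T$ by order $1/m$, while the cosine fluctuates symmetrically on the scale $1/\sqrt m$. So $\pi_m\to1/2$. Since $m\le\log n$, construction uses $O(n\log^4n)$ evaluations.

## 4 Concluding Remarks.

Theorems 1 and 3 show that $K_\sigma$ is the optimal search base for Euclidean uniform data, for each $1\le\sigma<\sqrt2$. For the vp-tree the consequence has two sides. Choosing its vantage points more carefully cannot bring the base below $2$. A different structure with near-linear construction reaches $\theta$, and no such metric method goes lower. When $n\ge m^{m^2}$, the saving in expected evaluations is a factor of at least $(2/\theta-o(1))^m$, where $2/\theta=1.087\ldots$.

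The results also measure the distinction drawn in [1] between locating a nearest neighbor and establishing that it is one. On Euclidean data, $m+1$ evaluations locate it. After near-linear construction, proving it nearest from the metric axioms takes $(\theta+o(1))^m$.

Our bounds are asymptotic, and we have not optimized computation other than metric evaluation. The lower bounds do not cover methods that may err, that rely on Euclidean structure for correctness, or that use vantage points from outside the database. We leave open the trade-off for $\sigma\ge\sqrt2$, and the exact base of the best vp-tree.
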